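# A CONTRACTION PRINCIPLE AND UNIFORM STRONG LAWS FOR L-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an i.i.d. sample, let $W_n(f)$ be the largest error among the L-statistics of $f(X_1),\dots,f(X_n)$ with weights bounded by one. This is the Wasserstein distance between the empirical and true laws of $f$. We prove that, over any countable class of integrable functions, the expected supremum of $|W_n(f)-EW_n(f)|$ is at most a universal constant times the expected supremum of the errors of the sample means. Consequently, for $1\le p<2$, the Marcinkiewicz-Zygmund law holds uniformly for these L-statistics exactly when it holds uniformly for the means. We also obtain a criterion for the bounded law of the iterated logarithm, a limit theorem over Donsker classes, and the order of the expected max-sliced 1-Wasserstein distance for every law with finite mean on a separable Banach space.

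Key Words and Phrases: Contraction principle, Glivenko-Cantelli theorem, strong law, L-statistics, Wasserstein distance.

AMS 2020 Subject Classification: 60F15, 60E15, 62G30.

## 1. Introduction.

Suppose that $X_1,X_2,\dots$ are independent with common law $P$, and write $P_n$ for the empirical measure. If $1\le p<2$ and $P|f|^p<\infty$, the Marcinkiewicz-Zygmund strong law (MZSLLN) gives

$$P_nf-Pf=o(n^{(1-p)/p})\quad\text{almost surely.}\tag{1}$$

We ask what is lost when means are replaced by L-statistics, if both the weights and the function $f$ may be chosen after seeing the data.

Let $F_f$ and $F_{n,f}$ be the distribution functions of $f$ under $P$ and $P_n$. The L-statistic with weight function $J$, and its target, are

$$L_n(J,f)=\int_0^1JF_{n,f}^{-1}\,dt,\qquad \mu(J,f)=\int_0^1JF_f^{-1}\,dt .$$

Let $\mathcal L$ be the set of 1-Lipschitz functions on the line that vanish at zero. The usual formulas for the Wasserstein distance give

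$$W_n(f):=\sup_{|J|\le1}|L_n(J,f)-\mu(J,f)|=\int|F_{n,f}-F_f|\,dx=\sup_{\phi\in\mathcal L}|(P_n-P)\phi(f)|.\tag{2}$$

Our main result is that, for every $P$, every $n$ and every countable class $\mathcal F\subset L^1(P)$,

$$E\sup_{f\in\mathcal F}|W_n(f)-EW_n(f)|\le C\,E\sup_{f\in\mathcal F}|P_nf-Pf|,\tag{3}$$

with a universal constant $C$. The contraction principle of Ledoux and Talagrand (1991, Theorem 4.12) controls $\sup_f|(P_n-P)\phi(f)|$ for one fixed $\phi$. By (3), treating all $\phi$ at once costs only the deterministic one-dimensional quantity $\sup_fEW_n(f)$.

For a single $f$, strong laws for L-statistics go back to Wellner (1977) and van Zwet (1980). Bose (1996) obtained the rate (1), both from a weighted Glivenko-Cantelli theorem and by projection; see also Zähle (2014). The behaviour of $W_n(f)$ for a single $f$ is treated by del Barrio, Giné and Matrán (1999), Bobkov and Ledoux (2019), and Dedecker and Merlevède (2019).

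For classes, upper bounds on $\sup_fW_n(f)$ were given under additional assumptions by Bartl and Mendelson (2023) and by Han, Rush and Wiesel (2024). Maurer (2016) has a related chain rule for Gaussian averages. The closest result is due to Boedihardjo (2024). For linear functionals of a centred vector in a Banach space, he bounds $E\sup_fW_n(f)$ by a constant times

$$\frac1nE\sup_f\Big|\sum_{i\le n}\zeta_if(X_i)\Big|+\frac{\sqrt{\log n}}nE\sup_f\Big(\sum_{i\le n}f(X_i)^2\Big)^{1/2},$$

where the $\zeta_i$ are independent standard normal variables. This does not match his lower bound in general, and the logarithm prevents it from giving (1) under a $p$th moment. Inequality (3) gives matching bounds for every law. It also locates each $W_n(f)$, from above and below, simultaneously over the class.

The main step is to show that the centred process $W_n-EW_n$ has increments satisfying the same Bernstein inequality as those of $P_n-P$. We derive this from the Hardy-Littlewood maximal theorem, and then apply the decomposition theorem for empirical processes. The plan of bounding the increments of a centred norm and then chaining is borrowed from work on random matrices by Schechtman (2006) and by Liaw, Mehrabian, Plan and Vershynin (2017). Section 3 gives the limit theorems.

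## 2. A Glivenko-Cantelli Inequality.

Throughout, $\mathcal F$ is a countable class of integrable functions. The letter $C$ denotes universal constants, and $\asymp$ denotes equivalence up to such constants. Put

$$Z_n(f)=W_n(f)-EW_n(f),\qquad e_n(\mathcal F)=E\|P_n-P\|_{\mathcal F},\qquad w_n(\mathcal F)=\sup_{f\in\mathcal F}EW_n(f),$$

where $\|P_n-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|P_nf-Pf|$. None of these changes when constants are added to the functions. With $v_f=F_f(1-F_f)$, one has (Bobkov and Ledoux (2019, Section 3))

$$EW_n(f)\asymp\int\min\{v_f(x),(v_f(x)/n)^{1/2}\}\,dx.\tag{4}$$

The last expression in (2) shows that

$$|W_n(f)-W_n(g)|\le(P_n+P)|f-g|,\qquad |Z_n(f)-Z_n(g)|\le(P_n+3P)|f-g|.\tag{5}$$

THEOREM 1. (a) For every $n\ge1$, $E\sup_{f\in\mathcal F}|Z_n(f)|\le Ce_n(\mathcal F)$. In particular,

$$\max\{e_n(\mathcal F),w_n(\mathcal F)\}\le E\sup_{f\in\mathcal F}W_n(f)\le w_n(\mathcal F)+Ce_n(\mathcal F).\tag{6}$$

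(b) Suppose that $|f-Pf|\le b$ and $\operatorname{Var}f\le\sigma^2$ for all $f\in\mathcal F$. For every integrable $g$ and every $x\ge1$, with probability at least $1-e^{-x}$,

$$\sup_{f\in\mathcal F}|Z_n(g+f)-Z_n(g)|\le C\Big(e_n(\mathcal F)+\sigma\sqrt{\frac xn}+\frac{bx}n\Big).\qquad\square$$

The proof needs two lemmas. Let $\xi_1,\dots,\xi_n$ be independent uniform variables on $(0,1)$, and set

$$N_t=\#\{i:\xi_i\le t\},\qquad R_t=|N_t-nt|,\qquad \chi(z)=e^z-1-z.$$

For a step function $u$ equal to $u_l$ on $(t_{l-1},t_l]$, define

$$A(u)=\int_0^1u\,dR=\sum_lu_l(R_{t_l}-R_{t_{l-1}}).$$

**Lemma 1.** *For every step function $u$,*

$$\log E\exp\{A(u)-EA(u)\}\le n\int_0^1\chi(C|u|)\,dt.\qquad\square$$

Proof. Assume first that $u$ vanishes outside $[0,1/2]$.

*Step 1: the martingale.* The counting process $N$ is Markov, with intensity $\lambda_r=(n-N_{r-})/(1-r)\le2n$ on $[0,1/2]$. For $0\le r\le t\le1/2$ let

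$$q=\frac{t-r}{1-r}\le\frac12,\qquad m_{r,k}(t)=E|k+\operatorname{Bin}(n-k,q)-nt|.$$

Thus $m_{r,k}(t)$ is the conditional mean of $R_t$ given $N_r=k$. It is Lipschitz in $(r,t)$. The Doob martingale of $A(u)$ in the filtration of $N$ is

$$M_r=\int_{(0,r]}u\,dR+\int_r^{1/2}u(t)\,m_{r,N_r}'(t)\,dt .$$

It has finite variation and is continuous between the jumps of $N$. If $N$ jumps from $k$ to $k+1$ at time $r$, then $M$ jumps by

$$H(r,k)=u(r)D(r)+\int_r^{1/2}u(t)D'(t)\,dt,\qquad D=m_{r,k+1}-m_{r,k}.\tag{7}$$

Put $H(r,n)=0$. A continuous martingale of finite variation is constant, so

$$A(u)-EA(u)=\int_0^{1/2}H(r,N_{r-})\,(dN_r-\lambda_r\,dr).\tag{8}$$

*Step 2: the kernel.* Fix $r$ and $k<n$, and write

$$y=k-nr,\qquad\rho=1+|y|,\qquad\tau=n(t-r).$$

We claim that $|D|\le1$ and that, for almost every $t\in(r,1/2)$,

$$|D'(t)|\le3+\frac{Cn\rho}{(\rho^2+\tau)^{3/2}}.\tag{9}$$

Let $Y$ be binomial with parameters $\nu=n-k-1$ and $q$, and let $\pi_l=\Pr(Y=l)$. Separating one trial from $\operatorname{Bin}(n-k,q)$ gives

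$$D(t)=(1-q)\eta(t),\qquad\eta(t)=E\big(|k+1+Y-nt|-|k+Y-nt|\big).$$

Hence $|D|\le1$ and $|D'|\le2+|\eta'|$.

Write $nt-k=j+\delta$, with $j$ an integer and $0<\delta<1$. This excludes finitely many $t$. Then

$$\eta=-1+2(1-\delta)\Pr(Y\ge j)+2\delta\Pr(Y\ge j+1).$$

For every integer $l$,

$$\frac d{dt}\Pr(Y\ge l)=\frac{l\pi_l}{t-r}=\frac{(\nu-l+1)\pi_{l-1}}{1-t}\in[0,2n].$$

Since $d\delta/dt=n$, it follows that $|\eta'|\le4n$ and that

$$\frac{\eta'}2=\pi_j\Big(-n+(1-\delta)\frac j{t-r}+\delta\,\frac{\nu-j}{1-t}\Big).$$

Now $j=n(t-r)-y-\delta$ and $\nu-j=n(1-t)-(1-\delta)$. The terms of order $n$ cancel, leaving

$$\eta'=-2(1-\delta)\pi_j\Big(\frac{y+\delta}{t-r}+\frac\delta{1-t}\Big),\qquad\text{so}\qquad|\eta'|\le1+\frac{2n\rho\,\pi_j}\tau.\tag{10}$$

We use two bounds valid for any binomial variable:

$$\pi_j\le\frac C{(\operatorname{Var}Y)^{1/2}},\qquad\qquad\pi_j\le\frac{8\operatorname{Var}Y}{d^3}\quad\text{if }d=|j-EY|\ge2.\tag{11}$$

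The first is standard. For the second, the binomial law is unimodal with mode within one of its mean. So at least $d/2$ integers $l$ satisfy both $|l-EY|\ge d/2$ and $\pi_l\ge\pi_j$.

Here $EY=\tau-(y+1)q$ and $\operatorname{Var}Y\le nq\le2\tau$. There are three cases.

(i) If $\tau\ge\rho^2$, then $EY\ge\tau/2$ and $\operatorname{Var}Y\ge\tau/4$. By (10) and (11), $|\eta'|\le1+Cn\rho\tau^{-3/2}$.

(ii) If $\tau<\rho^2$ and $\rho\ge8$, then $d=|(1-q)y+\delta-q|\ge|y|/2-1\ge\rho/4$. By (10) and (11), $|\eta'|\le1+Cn\rho^{-2}$.

(iii) If $\tau<\rho^2$ and $\rho<8$, then $|\eta'|\le4n\le Cn\rho^{-2}$.

This proves (9).

*Step 3: the maximal function.* Let $u^*(r)=\sup_{s>0}s^{-1}\int_r^{r+s}|u|$. A nonnegative decreasing function $h$ on $(r,\infty)$ is a mixture of indicators of intervals $(r,r+s)$, so $\int_r^\infty|u|h\le u^*(r)\int_r^\infty h$.

The right side of (9) decreases in $t$, and its integral over $(r,1/2)$ is at most $C$, whatever $n$, $r$ and $k$ may be. Also $|u|\le u^*$ almost everywhere. Therefore (7) gives a bound that does not depend on the state of the process:

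$$\max_k|H(r,k)|\le Cu^*(r)\quad\text{for almost every }r.$$

By (8), the process $\exp\{M_r-M_0-\int_0^r\chi(H(s,N_{s-}))\lambda_s\,ds\}$ is the usual exponential martingale of a counting process with bounded intensity. Since $\chi(z)\le\chi(|z|)$,

$$\log E\exp\{A(u)-EA(u)\}\le2n\int_0^{1/2}\chi(Cu^*)\,dr\le2n\int_0^{1/2}\chi(2C|u|)\,dr.$$

For the last step, expand $\chi$ in its power series and use the one-sided Hardy-Littlewood inequality $\|u^*\|_l\le\frac l{l-1}\|u\|_l$ for $l\ge2$.

Replacing $\xi_i$ by $1-\xi_i$ gives the same bound when $u$ vanishes outside $[1/2,1]$. For general $u$, split the integral at $1/2$ and apply the Cauchy-Schwarz inequality. □

**Lemma 2.** *If $f$ and $g$ are integrable and $f-g$ is bounded, then for all real $\theta$,*

$$\log E\exp\{\theta n(Z_n(f)-Z_n(g))\}\le nP\chi(C|\theta(f-g)|).\tag{12}$$

*Consequently, for $x>0$,*

$$\Pr\big\{n|Z_n(f)-Z_n(g)|>C(\sqrt{nx}\,\|f-g\|_2+x\|f-g\|_\infty)\big\}\le2e^{-x},\tag{13}$$

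*where the norms are those of $L^2(P)$ and $L^\infty(P)$.* □

Proof. Suppose first that $f$ and $g$ are constant on the cells $B_1,\dots,B_m$ of a finite partition. Put $f_s=g+s(f-g)$. We can divide $[0,1]$ into finitely many nonrandom intervals, on each of which the values of $f_s$ keep their order.

On one such interval, label the cells so that these values are $z_1(s)\le\dots\le z_m(s)$. Let $T_l=n(P_n-P)(B_1\cup\dots\cup B_l)$, so that $T_0=T_m=0$. By (2),

$$nW_n(f_s)=\sum_{l<m}(z_{l+1}(s)-z_l(s))|T_l|=-\sum_{l\le m}z_l(s)(|T_l|-|T_{l-1}|).$$

The vector $(|T_l|)$ has the law of $(R_{t_l})$, where $t_l=P(B_1\cup\dots\cup B_l)$. Moreover $z_l'(s)$ is the value of $f-g$ on $B_l$. Hence $A_s=\frac d{ds}nW_n(f_s)$ has the law of $A(-u)$, for a step function $u$ with the same distribution as $f-g$. Since

$$n(Z_n(f)-Z_n(g))=\int_0^1(A_s-EA_s)\,ds,$$

Jensen's inequality and Lemma 1 give (12).

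In general, choose simple functions $g_k\to g$ and $h_k\to f-g$ in $L^1(P)$, with $|h_k|\le|f-g|$. Apply (12) to $g_k+h_k$ and $g_k$, and use (5) and Fatou's lemma. Finally, $\chi(z)\le z^2$ on $[0,1]$, so (13) follows from (12) by Chernoff's bound. □

We quote two results. For a finite metric space $(T,d)$ and $\alpha=1,2$, let

$$\gamma_\alpha(T,d)=\inf\max_{t\in T}\sum_{k\ge0}2^{k/\alpha}d(t,T_k),$$

where the infimum is over sets $T_k\subset T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$. The diameter of $T$ is at most $2\gamma_\alpha(T,d)$.

(A1) *Chaining* (Dirksen (2015, Theorem 3.5)). Suppose that $\Pr\{|Y_s-Y_t|>\sqrt x\,d_2(s,t)+x\,d_1(s,t)\}\le2e^{-x}$ for all $s,t\in T$ and $x>0$. Then for $x\ge1$, with probability at least $1-e^{-x}$,

$$\max_{s,t}|Y_s-Y_t|\le C\big(\gamma_2(T,d_2)+\gamma_1(T,d_1)+\sqrt x\operatorname{diam}(T,d_2)+x\operatorname{diam}(T,d_1)\big).$$

(A2) *Decomposition* (Talagrand (2021, Theorem 6.8.3), resting on Bednorz and Latała (2014) and Bednorz and Martynek (2022)). Let $\mathcal F$ be a finite class of bounded functions with mean zero. Each $f\in\mathcal F$ can be written as $f'+f''$ in such a way that, with $\mathcal F'=\{f':f\in\mathcal F\}\cup\{0\}$ and $U=\max_f\sum_{i\le n}|f''(X_i)|$,

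$$\sqrt n\,\gamma_2(\mathcal F',L^2)+\gamma_1(\mathcal F',L^\infty)+EU\le Cn\,e_n(\mathcal F).$$

Proof of Theorem 1. By monotone convergence we may take $\mathcal F$ finite. By (5) we may take its members bounded, and we may centre them. Write $e_n=e_n(\mathcal F)$ and apply (A2). Since $nP|f''|\le EU$, (5) gives

$$n\max_f|Z_n(g+f)-Z_n(g)|\le n\max_{h\in\mathcal F'}|Z_n(g+h)-Z_n(g)|+U+3EU.\tag{14}$$

By (13), (A1) applies to the process $Y_h=nZ_n(g+h)$, $h\in\mathcal F'$, with the distances $C\sqrt n\|\cdot\|_2$ and $C\|\cdot\|_\infty$. Integrating its tail bound shows that the right side of (14) has mean at most $Cne_n$. Taking $g=0$ proves the first assertion of (a). Then (6) follows, because $W_n(f)\ge|P_nf-Pf|$.

For (b), replace each $f'$ by $\max(-b,\min(f',b))$, and $f''$ accordingly. This increases neither the distances in $\mathcal F'$ nor $|f''|$, so the bound in (A2) remains true. Now $|f'|\le b$, $|f''|\le2b$, and

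$$\|f'\|_2\le\sigma+(2bP|f''|)^{1/2}\le\sigma+C(be_n)^{1/2}.$$

Since $(nxbe_n)^{1/2}\le ne_n+bx$, (A1) bounds the first term on the right of (14) by $C(ne_n+\sigma\sqrt{nx}+bx)$, with probability at least $1-e^{-x}$.

The variable $U/(2b)$ is a maximum of sums of $[0,1]$-valued functions of independent variables. The inequality of Boucheron, Lugosi and Massart (2000) for such variables gives $\Pr\{U>2EU+Cbx\}\le e^{-x}$. Using both bounds with $x+1$ in place of $x$ proves (b). □

Example 1. Let $X_1$ take values in a separable Banach space, with $E\|X_1\|<\infty$. The max-sliced Wasserstein distance $\overline W_n$ is the supremum of $W_n(f)$ over the dual unit ball. By (5) and dominated convergence, a countable weak\* dense subset gives the same supremum. So (4) and (6) yield

$$E\overline W_n\asymp E\Big\|\frac1n\sum_{i\le n}X_i-EX_1\Big\|+\sup_{\|f\|\le1}\int\min\{v_f(x),(v_f(x)/n)^{1/2}\}\,dx .$$

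The constants depend neither on the space, nor on the law, nor on $n$. □

Example 2. The centring in (3) cannot be dropped. Take a single nonnegative $f$ with $P(f>x)=x^{-2}(\log x)^{-3/2}$ for large $x$. Its variance is finite, so $e_n=O(n^{-1/2})$. By (4), $w_n$ has order $n^{-1/2}(\log n)^{1/4}$. □

The same argument gives a uniform version of the contraction principle in its original form. Let $\varepsilon_i$ be independent random signs. For $t\in\mathbb R^n$, let $V(t)=\sup_{\phi\in\mathcal L}\sum_i\varepsilon_i\phi(t_i)$, and let $t_{[1]}\ge\dots\ge t_{[n]}$ be the ordered values of the $|t_i|$.

**Proposition 1.** *For every nonempty bounded $T\subset\mathbb R^n$,*

$$E\sup_{t\in T}|V(t)-EV(t)|\le CE\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|,$$

*and*

$$E\sup_{t\in T,\ \phi\in\mathcal L}\sum_i\varepsilon_i\phi(t_i)\asymp E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|+\sup_{t\in T}\sum_i\frac{t_{[i]}}{\sqrt i}.\qquad\square$$

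Proof. We have $V(t)=V(t^+)+V(t^-)$. For $t\ge0$,

$$V(t)=\int_0^\infty\Big|\sum_{i:\,t_i>x}\varepsilon_i\Big|\,dx=\sum_jt_{[j]}(|S_j|-|S_{j-1}|),$$

where $S$ is the random walk formed from the correspondingly ordered signs. Write $p_l(y)=\Pr(S_l=y)$. Since

$$|S_j|-|S_{j-1}|=\varepsilon_j\operatorname{sgn}S_{j-1}+1\{S_{j-1}=0\},$$

we get $EV(t)=\sum_jt_{[j]}p_{j-1}(0)$ for $t\ge0$. Hence $EV(t)\asymp\sum_jt_{[j]}j^{-1/2}$ for all $t$.

For $u\in\mathbb R^n$, extended by zeros, the $j$th Doob martingale difference of $\sum_iu_i(|S_i|-|S_{i-1}|)$ is

$$\varepsilon_j\Big(u_j\operatorname{sgn}y-\sum_{l\ge1}u_{j+l}\,\frac yl\,p_l(y)\Big),\qquad y=S_{j-1}.$$

Here we used $p_{l-1}(y-1)-p_{l-1}(y+1)=2yp_l(y)/l$. By (11), $|y|p_l(y)/l\le C|y|(y^2+l)^{-3/2}$, which decreases in $l$ and has sum at most $C$. So the martingale difference is bounded by $C$ times the discrete maximal function of $u$ at $j$. The maximal theorem and Azuma's inequality make the centred sum subgaussian with parameter $C|u|_2$. Interpolating as in Lemma 2, we find that $V-EV$ has subgaussian increments for the distance $C|s-t|_2$.

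Let $\beta=E\sup_{t\in T}|\sum\varepsilon_it_i|$, and assume as we may that $T$ is finite. By Bednorz and Latała (2014), $T\cup\{0\}\subset T_1+T_2$ with $\sup_{t\in T_1}|t|_1+\gamma_2(T_2,\ell_2)\le C\beta$. The function $V$ is 1-Lipschitz in $\ell_1$ and $V(0)=0$, so subgaussian chaining on $T_2$ proves the first assertion. The second follows because $V(t)\ge|\sum\varepsilon_it_i|$. □

## 3. Uniform Limit Laws for L-Statistics.

Write $\ell_n=(n^{-1}\log\log n)^{1/2}$. The suprema over $J$ below are taken separately for each $n$. They therefore cover all triangular arrays of weights bounded by one, including weights that depend on the data.

THEOREM 2. (a) Let $1\le p<2$. Then

$$\sup_{f\in\mathcal F}\ \sup_{|J|\le1}|L_n(J,f)-\mu(J,f)|=o(n^{(1-p)/p})\quad\text{almost surely}\tag{15}$$

if and only if $\|P_n-P\|_{\mathcal F}=o(n^{(1-p)/p})$ almost surely.

(b) The left side of (15) is $O(\ell_n)$ almost surely if and only if $\|P_n-P\|_{\mathcal F}=O(\ell_n)$ almost surely and $w_n(\mathcal F)=O(\ell_n)$. □

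We use the following forms of the theorems of de Acosta (1981) and of Ledoux and Talagrand (1991, Theorem 8.6).

**Lemma 3.** *Let $\mathcal G$ be a countable class of integrable functions, and put $G=\sup_{g\in\mathcal G}|g-Pg|$.*

*(i) For $1\le p<2$, $\|P_n-P\|_{\mathcal G}=o(n^{(1-p)/p})$ almost surely if and only if $PG^p<\infty$ and $e_n(\mathcal G)=o(n^{(1-p)/p})$.*

*(ii) $\|P_n-P\|_{\mathcal G}=O(\ell_n)$ almost surely if and only if $\sum_{n\ge3}P(G>n\ell_n)<\infty$, $\sup_g\operatorname{Var}g<\infty$ and $e_n(\mathcal G)=O(\ell_n)$.* □

Proof. We recall the argument to show that no separability is needed. Centre the class, and put $a_n=n^{1/p}$ or $a_n=n\ell_n$. In both cases the condition on $G$ says that $\sum P(G>a_n)<\infty$. By the usual summations, it implies

$$nP(G;G>a_n)=o(a_n),\qquad E\max_{i\le n}G(X_i)=o(a_n),\qquad\sum_{n=2^k}na_n^{-s}P(G^s;G\le a_n)<\infty,$$

for $s=3$, and also for $s=2$ in case (i).

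The condition on $G$ is necessary by the Borel-Cantelli lemma. The condition on $e_n$ is then necessary by symmetrization and Hoffmann-Jørgensen's inequality. The variance bound is necessary by the converse of the scalar law of the iterated logarithm.

For sufficiency, Einmahl and Li (2008, Theorem 3.1) give, with $\sigma^2=\sup_g\operatorname{Var}g$,

$$\Pr\Big\{\max_{m\le n}m\|P_m-P\|_{\mathcal G}>2ne_n(\mathcal G)+x\Big\}\le\exp\Big(-\frac{x^2}{3n\sigma^2}\Big)+\frac{CnPG^3}{x^3}.$$

This passes from finite to countable classes by monotonicity. Apply it at $n=2^k$ to the functions $g1\{G\le a_n\}$, with $x=ca_n$. In case (i) the bounds are summable for every $c>0$, since $e^{-z}\le1/z$. In case (ii) they are summable for large $c$. Almost surely, for large $k$, the truncation affects none of the first $n$ observations, and it changes the centring and $ne_n$ by $o(a_n)$. □

Proof of Theorem 2. Let $\mathcal G$ consist of the functions $\phi(f-Pf)$, where $f\in\mathcal F$ and $\phi$ ranges over a countable subset of $\mathcal L$ that is dense for locally uniform convergence. By (2), the left side of (15) equals $\|P_n-P\|_{\mathcal G}$, and it dominates $\|P_n-P\|_{\mathcal F}$. Put $G_0=\sup_f|f-Pf|$. Then

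$$G\le G_0+PG_0,\qquad\sup_{g\in\mathcal G}\operatorname{Var}g\le\sup_{f\in\mathcal F}\operatorname{Var}f,$$

and by (6),

$$w_n(\mathcal F)\le e_n(\mathcal G)\le w_n(\mathcal F)+Ce_n(\mathcal F).$$

Part (b) follows on applying Lemma 3(ii) to both classes.

Part (a) follows in the same way from Lemma 3(i), once we know that $PG_0^p<\infty$ implies $w_n(\mathcal F)=o(n^{(1-p)/p})$. Let $Q(x)=P(G_0\ge x)$. By (4),

$$nw_n(\mathcal F)\le C\int_0^\infty\min\{nQ(x),(nQ(x))^{1/2}\}\,dx.$$

For $p=1$, divide by $n$ and use dominated convergence. For $1<p<2$, substitute $x=n^{1/p}z$. The new integrand tends to zero for each $z>0$. It is bounded by a multiple of $\min(z^{-p},z^{-p/2})$, which is integrable. So $nw_n(\mathcal F)=o(n^{1/p})$. □

Example 3. In the setting of Example 1, $\overline W_n=o(n^{(1-p)/p})$ almost surely exactly when the vector $X_1$ obeys the MZSLLN. In a Hilbert space, or any space of type $p$, this is equivalent to $E\|X_1\|^p<\infty$, by de Acosta (1981). Example 2 shows that the extra condition in Theorem 2(b) cannot be omitted. □

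Unbounded weights can be treated through the projections used by Bose (1996). Let $B$ be positive, continuous and integrable on $(0,1)$. Put $K(t)=\int_0^tB$, and assume that for some $\kappa$,

(B) $\qquad|K(s)-K(t)|\le\kappa B(t)|s-t|$ for $0\le s\le1$ and $0<t<1$.

This holds for $B(t)=t^{-b_1}(1-t)^{-b_2}$ with $0\le b_1,b_2<1$. It also holds for $B=1+|\Phi^{-1}|$, where $\Phi$ is the standard normal distribution function. Set $B(0)=B(1)=0$ and $c_f=F_f^{-1}(1/2)$, and define

$$\alpha_f(x)=\int_{c_f}^{f(x)}B(F_f(z))\,dz.$$

Up to an additive constant, this is the usual projection term for the L-statistic with weight function $B$.

**Proposition 2.** *Assume (B), and let $1\le p<2$. Suppose that each $\alpha_f$ is integrable and that $\sup_{f\in\mathcal F}|(P_n-P)\alpha_f|=o(n^{(1-p)/p})$ almost surely. Then (15) holds with the supremum taken over all $|J|\le B$.* □

Proof. By Fubini's theorem and (B) with $s=0$ and $s=1$, we have $\int B|F_f^{-1}-c_f|\,dt\le\kappa P|\alpha_f|$. So $\mu(J,f)$ is finite whenever $|J|\le B$. Almost surely, $F_{n,f}=F_f$ wherever $F_f$ equals 0 or 1. Using Fubini's theorem, (B) and a change of variable, we get

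$$\sup_{|J|\le B}|L_n(J,f)-\mu(J,f)|=\int|K(F_{n,f})-K(F_f)|\,dx\le\kappa\int B(F_f)|F_{n,f}-F_f|\,dx=\kappa W_n(\alpha_f).$$

Apply Theorem 2(a) to the class $\{\alpha_f\}$. □

Example 4. The weights $\Phi^{-1}(i/(n+1))$ of the Q-Q plot define step functions bounded by a multiple of $B=1+|\Phi^{-1}|$. Take a single $f$, represented as $F_f^{-1}(\xi)$ with $\xi$ uniform. Then $|\alpha_f|\le|f-c_f|B(\xi)$, and $B(\xi)$ has Gaussian tails. Splitting according to whether $B(\xi)^2\le8\log(e+|f|)$ shows that $P|\alpha_f|^p<\infty$ whenever

$$P\big(|f|^p\log^{p/2}(e+|f|)\big)<\infty.$$

For $1\le p<2$, the MZSLLN therefore holds under this condition. Bose (1996, Example 3) assumed a moment of order greater than $p$. □

Finally, Theorem 1(b) transfers the central limit theorem. Let $\mathbb B$ be the $P$-Brownian bridge. The class $\mathcal F$ is called Donsker if $\sqrt n(P_n-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight version of $\mathbb B$.

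THEOREM 3. If $\mathcal F$ is Donsker, then $\sqrt n(W_n-EW_n)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight process. If also

$$\lim_{a\to\infty}\ \sup_{f\in\mathcal F}\int_a^\infty P(|f-Pf|>x)^{1/2}\,dx=0,\tag{16}$$

then $\sqrt n\,W_n$ converges weakly in $\ell^\infty(\mathcal F)$ to the process $f\mapsto\int|\mathbb B(1\{f\le x\})|\,dx$. □

Proof. Expand (12) at $\theta=0$, and then remove the boundedness assumption by Fatou's lemma. This gives

$$nE(Z_n(f)-Z_n(g))^2\le C\|f-g\|_2^2,\qquad f,g\in L^2(P).\tag{17}$$

For simple functions, the multinomial central limit theorem gives joint convergence of $\sqrt nZ_n(f)$ to

$$Z(f)=\int\big(|\mathbb B(1\{f\le x\})|-E|\mathbb B(1\{f\le x\})|\big)\,dx.$$

By (17), $Z$ extends continuously in quadratic mean to $L^2(P)$, and the finite-dimensional convergence extends with it.

For tightness, centre $\mathcal F$ and put $G_0=\sup_f|f|$. Let $\mathcal F_\delta=\{f-g:f,g\in\mathcal F,\ \|f-g\|_2\le\delta\}$, and let $g_1,\dots,g_{k(\delta)}$ be a minimal $\delta$-net in $\mathcal F$. The Donsker property implies

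$$\lim_{x\to\infty}x^2P(G_0>x)=0,\qquad\lim_{\delta\to0}\limsup_n\sqrt n\,e_n(\mathcal F_\delta)=0,\qquad\lim_{\delta\to0}\delta^2\log k(\delta)=0.$$

See van der Vaart and Wellner (1996, Section 2.3) and Ledoux and Talagrand (1991, Corollary 3.19).

Choose $b_n=o(\sqrt n)$ with $\sqrt nP(G_0;G_0>b_n)\to0$. Replace each $h\in\mathcal F_\delta$ by $h1\{G_0\le b_n\}$. By (5), this changes $Z_n(g_l+h)$ by $o_P(n^{-1/2})$, uniformly in $l$ and $h$. It changes $e_n(\mathcal F_\delta)$ by $o(n^{-1/2})$.

Fix $0<\epsilon<1/e$, and apply Theorem 1(b) at each $g_l$ with $x=\log(k(\delta)/\epsilon)$. With probability at least $1-\epsilon$,

$$\sqrt n\max_l\sup_{h\in\mathcal F_\delta}|Z_n(g_l+h)-Z_n(g_l)|\le C\sqrt n\,e_n(\mathcal F_\delta)+C\delta\sqrt{\log(k(\delta)/\epsilon)}+o_P(1).$$

Letting $n\to\infty$ and then $\delta\to0$ verifies the finite partition criterion for asymptotic tightness (van der Vaart and Wellner (1996, Theorem 1.5.6)). This proves the first assertion.

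For the second, $\sqrt nE|F_{n,f}(x)-F_f(x)|$ converges to $(2v_f(x)/\pi)^{1/2}$ uniformly in $f$ and $x$, and both quantities are at most $v_f(x)^{1/2}$. Under (16), $\sqrt nEW_n(f)$ therefore converges to $\int E|\mathbb B(1\{f\le x\})|\,dx$ uniformly over $\mathcal F$. Truncating $f$ and rounding its values to a fine grid shows, again by (16), that the integral formula for $Z(f)$ remains valid on $\mathcal F$. Adding the two limits completes the proof. □

Remark 1. In $\mathbb R^d$, Theorem 3 gives a limit law for $\sqrt n\,\overline W_n$ under the single condition $\int_0^\infty\Pr(\|X_1\|>x)^{1/2}dx<\infty$. This condition is also necessary, by the one-dimensional theorem of del Barrio, Giné and Matrán (1999) applied to the coordinates. □
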